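# Nonuniform support recovery by Orthogonal Matching Pursuit from random convolutions and time-frequency measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Matching Pursuit (OMP) finds the support of a fixed $s$-sparse signal of length $n$ in exactly $s$ iterations from $O(s\log n)$ measurements when the matrix has independent subgaussian entries. We study this property for two standard ensembles with fast transforms, and obtain opposite answers.

For a Gaussian circulant matrix sampled along an arithmetic progression with random step, $O(s\log n)$ noisy measurements suffice, provided that $n$ is a prime or a power of two and $s=o((n/\log n)^{2/5})$. The noise must be independent of the matrix and the nonzero coefficients must exceed a multiple of the noise level.

For the $m\times m^2$ Gabor matrix of a random $\pm1$ window, the property fails. For $300\sqrt m\le s\le m/\log m$ we give an explicit support on which every fixed signal of constant modulus leads OMP to a wrong index, without noise and with probability tending to one. For a Steinhaus window with $m$ a power of two, we give a fixed signal with at most $24\sqrt m$ nonzero entries that does the same. A matching upper bound shows that $\sqrt m$ is the exact order of the sparsity threshold in both cases.

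**Keywords:** Orthogonal Matching Pursuit; Nonuniform support recovery; Partial random circulant matrix; Gabor matrix

## 1. Introduction

The basic problem of compressed sensing is to estimate a vector $x$ of length $n$ with $s$ nonzero entries from
$$y=Ax+z, \tag{1.1}$$
where $A$ has $m\ll n$ rows and $z$ is noise. OMP selects one column of $A$ per iteration and never discards a column. It therefore returns the support of $x$ only if its first $s$ selections are all correct.

With a number of random measurements nearly linear in $s$, this cannot be guaranteed for all signals at once [11]. The bad signals in that result depend on the matrix. Tropp and Gilbert [15] showed that a signal fixed in advance is recovered from $O(s\log n)$ measurements, for a class of matrices with independent columns. Lin and Li [9] extended this nonuniform guarantee to noisy data. Further results for unstructured random matrices are in [2,5].

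As stressed in [9], one would like such a guarantee for matrices that are cheap to store and apply. Their columns are dependent, and after the first iteration the residual is no longer independent of the columns outside the support. For random Fourier matrices, Kunis and Rauhut [7] treated the first iteration. Lin and Li treated all iterations with $m=O(s(s+\log n))$, which is $O(s\log n)$ only when $s=O(\log n)$.

We consider the other two classical structured ensembles: partial random circulant matrices and time-frequency structured (Gabor) matrices. Random convolution followed by OMP was proposed, on experimental grounds, in [16]. For both ensembles, the coherence estimates of [4,10] and Tropp's condition [14] give recovery in $s$ iterations when $m$ is of order $s^2$, up to logarithms. Both have the restricted isometry property when $m\ge Cs\log^2s\log^2n$ [6]. OMP then recovers the signal in $O(s)$ iterations [18,19], but may select wrong indices. The average-case analysis in [13] needs decaying coefficients. We know of no earlier subquadratic bound for an arbitrary fixed signal in $s$ iterations, for either ensemble.

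Our first result is that **subsampled random convolution has the Tropp–Gilbert property up to polynomially large sparsity**. With a Gaussian generator, a random sampling step, and $n$ a prime or a power of two, $O(s\log n)$ measurements suffice for $s=o((n/\log n)^{2/5})$. A column outside the support may share all of its entries with columns in the support, so the independence argument of [15] does not apply. We use a rotation symmetry that preserves the whole sequence of selections. We also treat a $\pm1$ generator with independent sampling positions, when $n\ge Cms^2$.

Our second result is that **Gabor matrices do not have this property, and the quadratic bound is sharp for them**. This holds for $\pm1$ windows of every large length, and for Steinhaus windows whose length is a large power of two. For $\pm1$ windows it holds even for signals with random signs. OMP chooses among nearly tied correct columns according to their small correlations with one wrong column. These correlations have size $m^{-1/2}$, and the choices make them add coherently. The mechanism is a selection bias of the kind known from variable screening [3].

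We do not address Fourier matrices, or circulant matrices beyond the stated ranges.

Section 2 describes OMP and gives a deterministic lemma. Section 3 defines the ensembles, and Section 4 states the results. Sections 5 and 6 contain the proofs.

Throughout, $T=\operatorname{supp}(x)$ and $|T|=s$. We write $A_j$ for a column of $A$, $A_S$ for the submatrix indexed by $S$, $P_S$ for the orthogonal projection onto its range, and $A_S^\dagger$ for its pseudoinverse. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We put $e(u)=e^{2\pi iu}$. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

## 2. Orthogonal Matching Pursuit

**Table 1.** The OMP algorithm.

| Step | Operation |
|---|---|
| 1 | Start with $\Omega_0=\emptyset$, $r_0=y$ and $t=0$. |
| 2 | If $r_t$ meets the stopping rule, return $\Omega_t$. |
| 3 | Form $\Omega_{t+1}$ by adding the smallest $j\notin\Omega_t$ that maximizes $\lvert A_j^*r_t\rvert$. |
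| 4 | Put $r_{t+1}=(I-P_{\Omega_{t+1}})y$, increase $t$, and go to Step 2. |

We call $|A_j^*r_t|$ the *score* of $j$. OMP *recovers the support in $s$ iterations* if it stops at $t=s$ with $\Omega_s=T$.

As in [9,15], we use the *restricted run*: $s$ iterations on the data $y$, with only the columns in $T$ available. For its residuals put
$$q_t=P_Tr_t,\qquad \theta_t=\|A_T^*q_t\|_\infty .$$
We shall verify the conditions
$$\lambda_{\min}(A_T^*A_T)\ge 1/9,\qquad \max_j\|A_j\|_2\le2, \tag{2.1}$$
$$|A_j^*q_t|\le\theta_t/2\qquad(j\notin T,\ 0\le t<s). \tag{2.2}$$
If (2.1) holds and $q_t=A_Tv_t$, then
$$\|v_t\|_2\le9\sqrt s\,\theta_t,\qquad \|q_t\|_2\le3\sqrt s\,\theta_t. \tag{2.3}$$

The next lemma is a variant of the arguments in [1,9].

**Lemma 2.1.** Assume (2.1) and (2.2), and let $\min_{i\in T}|x_i|>40b$ with $b\ge0$. OMP recovers the support in $s$ iterations in each of the following cases.

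1. $\|z\|_2\le b$, and the stopping rule is $\|r_t\|_2\le b$.
2. The stopping rule is $\|A^*r_t\|_\infty\le2b$, and
$$\|A_T^\dagger z\|_\infty\le3b,\qquad \|A^*(I-P_T)z\|_\infty\le2b. \tag{2.4}$$

**Proof.** By (2.1), the first case also satisfies (2.4). Let $\tilde x=A_T^\dagger y$ and $z'=(I-P_T)z$. Every entry of $\tilde x$ has modulus greater than $37b$, and the restricted run has residuals $r_t=q_t+z'$.

For $t<s$ put $U=T\setminus\Omega_t$. Then $A_U^*q_t=M\tilde x_U$, where $M=A_U^*(I-P_{\Omega_t})A_U$. Since
$$u^*Mu=\min_w\|A_Uu+A_{\Omega_t}w\|_2^2\ge\|u\|_2^2/9,$$
we get $\theta_t\ge\|\tilde x_U\|_2/(9\sqrt{|U|})>4b$. Every score outside $T$ is at most $\theta_t/2+2b<\theta_t$. By induction, OMP follows the restricted run.

Neither stopping rule is met for $t<s$, because $\theta_t>4b$ and $\|r_t\|_2\ge\theta_t/2$. The applicable rule is met by $r_s=z'$. ∎

## 3. Random measurement ensembles

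**Partial random circulant matrices.** Let $g(u)$, $u\in\mathbb Z_n$, be independent standard Gaussian variables or independent uniform signs. We call $g$ a Gaussian or Bernoulli generator, respectively. For sampling positions $\omega_1,\dots,\omega_m\in\mathbb Z_n$, put
$$A_{ij}=m^{-1/2}g(\omega_i-j),\qquad j\in\mathbb Z_n .$$

We say that $A$ has *step $a$* if $\omega_i=ia$, where $\gcd(a,n)=1$ and $m\le n$. Column $j$ then uses the entries of $g$ in
$$W_j=\{ia-j:1\le i\le m\}.$$
An index $k\in T$ is *crowded* if $W_k$ meets $W_{k'}$ for some other $k'\in T$.

**Gabor matrices.** Let $g(t)$, $t\in\mathbb Z_m$, be independent and uniform on $\{\pm1\}$ (a Bernoulli window) or on the unit circle (a Steinhaus window). The $n=m^2$ columns are
$$A_{(k,l)}(t)=m^{-1/2}e(lt/m)\,g(t-k),\qquad (k,l)\in\mathbb Z_m^2 .$$
For each fixed $k$ they form an orthonormal basis. Signals may be complex in this case.

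In both ensembles, $A$ and $A^*$ can be applied in $O(n\log n)$ operations.

## 4. Main results

### 4.1. Partial random circulant matrices

Fix $\beta\in(0,1)$. In this subsection $z\in\mathbb R^m$ is independent of all the random variables defining $A$, and one of the following holds.

- **Bounded noise:** $\|z\|_2\le b$, and the stopping rule is $\|r_t\|_2\le b$.
- **Gaussian noise:** $z\sim N(0,\sigma^2I_m)$, $b=\sigma\sqrt{2\log(4n/\beta)}$, and the stopping rule is $\|A^*r_t\|_\infty\le2b$.

The signal $x\in\mathbb R^n$ is fixed and satisfies $\min_{i\in T}|x_i|>40b$. The noiseless case is $b=0$.

**Theorem 4.1.** Let $A$ have a Gaussian generator and step $a$, and let
$$Cs\log(n/\beta)\le m\le n .$$

(a) If $a$ is fixed and at most $\sqrt s$ indices of $T$ are crowded, OMP recovers the support in $s$ iterations with probability at least $1-\beta$.

(b) Let $n$ be a prime or a power of two. Let $a$ be uniform among the units of $\mathbb Z_n$ and independent of $g$. Then, with no condition on $T$, OMP recovers the support in $s$ iterations with probability at least
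$$1-\beta-4ms^{3/2}/n .$$

**Theorem 4.2.** Let $A$ have a Bernoulli generator and independent uniform sampling positions, independent of $g$. If
$$m\ge Cs\log(n/\beta)\qquad\text{and}\qquad n\ge Cms^2,$$
then OMP recovers the support in $s$ iterations with probability at least $1-\beta$.

**Remark 4.3.** Take $\beta=1/n$ and $m$ of order $s\log n$. The probability in Theorem 4.1(b) tends to one when $s=o((n/\log n)^{2/5})$. Under Gaussian noise, the coefficients need only be of order $\sigma\sqrt{\log n}$. This is the order known for incoherent matrices [1] and unstructured random designs [5], while [9] requires order $\sigma\sqrt m$.

### 4.2. Gabor matrices

In the next two theorems, $\varepsilon_m$ depends only on $m$ and tends to zero.

**Theorem 4.4.** Let $A$ have a Bernoulli window, let $300\sqrt m\le s\le m/\log m$, and put
$$T=\{(0,l):1\le l\le s-1\}\cup\{(1,0)\}.$$
Fix any $x$ supported on $T$ with $|x_i|=1$ for all $i\in T$. With probability at least $1-\varepsilon_m$, OMP applied to $y=Ax$ selects an index outside $T$ within its first $11\sqrt m$ iterations.

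**Remark 4.5.** By conditioning, the theorem also covers signs or phases drawn independently of $g$. These signals are easy for other methods. For $s\le cm/\log m$, estimate (6.7) below shows that the $s$ largest entries of $|A^*y|$ identify $T$ with probability tending to one. The failure is thus created by the iterations of OMP.

**Theorem 4.6.** Let $A$ have a Steinhaus window. Suppose that $\mathbb Z_m$ has a subgroup $H$ with $8\sqrt m\le|H|\le m/\log^2m$. Fix $K\subset H$ with $|K|=\lceil8\sqrt m\rceil$. Let $x$ equal $1$ on $\{0\}\times K$, equal $1/2$ on $\{1\}\times(H\setminus\{0\})$, and vanish elsewhere. With probability at least $1-\varepsilon_m$, OMP applied to $y=Ax$ selects an index outside $\operatorname{supp}(x)$ within its first $5\sqrt m$ iterations.

When $m$ is a large power of two, one can take $|H|<16\sqrt m$, which gives $s\le24\sqrt m$.

**Theorem 4.7.** Let $A$ have either window. Fix $T$ with $|T|=s$ and $\beta\in(0,1)$, and let
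$$m\ge Cs\,(s+\log(m/\beta)).$$
With probability at least $1-\beta$, the following holds for all $b\ge0$, all $z$ with $\|z\|_2\le b$, and all $x$ with support $T$ and $\min_{i\in T}|x_i|>40b$. OMP with the rule $\|r_t\|_2\le b$ recovers the support in $s$ iterations.

**Remark 4.8.** Consider the largest $s$ such that every fixed signal with at most $s$ nonzero entries is recovered from noiseless data, without a wrong selection, with probability at least $1/2$. By Theorems 4.4, 4.6 and 4.7, it is $\Theta(\sqrt m)$ for Bernoulli windows, and for Steinhaus windows when $m$ is a power of two.

## 5. Proofs for main results related to partial random circulant matrices

### 5.1. Lemmas

The first lemma is the Hanson–Wright inequality [12], applied to real and imaginary parts. The second is a case of [17, Theorem 5.39].

**Lemma 5.1.** Let $g$ have independent standard Gaussian or uniform $\pm1$ entries. For every complex square matrix $M$ and $u>0$,
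$$\mathbb P\big(|g^{\mathsf T}Mg-\operatorname{tr}M|>u\big)\le4\exp\Big(-c\min\Big\{\frac{u^2}{\|M\|_F^2},\frac u{\|M\|}\Big\}\Big).$$

**Lemma 5.2.** Let $G$ be a $p\times d$ matrix with independent standard Gaussian or uniform $\pm1$ entries, and let $u>0$. With probability at least $1-2e^{-cu^2}$, every unit vector $v$ satisfies
$$\big|\|Gv\|_2-\sqrt p\big|\le C\sqrt d+u .$$

**Lemma 5.3.** In the setting of Section 4.1, suppose that for each fixed $z$, conditions (2.1) and (2.2) hold with probability at least $1-\beta/2$. Then OMP recovers the support in $s$ iterations with probability at least $1-\beta$.

**Proof.** For bounded noise, condition on $z$ and apply Lemma 2.1.

For Gaussian noise we must also check (2.4). Fix $A$ satisfying (2.1). The $s$ entries of $A_T^\dagger z$ are centered Gaussian variables of variance at most $9\sigma^2$. The entries of $A^*(I-P_T)z$ vanish on $T$, and the other $n-s$ have variance at most $4\sigma^2$. Hence (2.4) fails with probability at most $2n\,e^{-\log(4n/\beta)}=\beta/2$. ∎

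It therefore suffices to prove (2.1) and (2.2) for fixed $z$, with failure probability at most $Cn^2e^{-cm/s}$.

### 5.2. Proof of Theorem 4.1

We first prove (a). Let $\hat z$ be a fixed unit vector whose span contains $z$, and put $\mu=1/(40\sqrt s)$.

**Step 1: coherence.** We have $mA_j^*A_k=g^{\mathsf T}Mg$, where $M$ is a partial permutation matrix with $m$ ones. Its trace is $m\delta_{jk}$, its operator norm is $1$, and $\|M\|_F^2=m$. Also $A_j^*\hat z\sim N(0,1/m)$. By Lemma 5.1, outside an event of probability $Cn^2e^{-cm/s}$,
$$|A_j^*A_k-\delta_{jk}|\le\mu,\qquad |A_j^*\hat z|\le\mu\qquad\text{for all }j,k. \tag{5.1}$$

**Step 2: conditioning of $A_T$.** Let $N$ be the set of crowded indices and $J=T\setminus N$. The columns in $J$ are independent $N(0,I_m/m)$ vectors, independent of $A_N$. Apply Lemma 5.2 to $A_J$ and, conditionally on $A_N$, to $P_NA_J$. With probability at least $1-4e^{-cm}$,
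$$\lambda_{\min}(A_J^*A_J)\ge1/2,\qquad \|P_NA_J\|\le1/5 .$$
Under (5.1), $\|A_N^*A_N-I\|\le|N|\mu\le1/40$. Thus $\|A_N^*A_J\|\le1/4$ and $\lambda_{\min}(A_T^*A_T)\ge1/4$. This gives (2.1).

**Step 3: rotation symmetry.** No event from Steps 1 and 2 is conditioned on here. Fix $j\notin T$ and define
$$N_j=N\cup\{k\in T:W_k\cap W_j\ne\emptyset\}.$$
After multiplication by $a^{-1}$, all the sets $W_k$ are cyclic intervals of length $m$. Such an interval that meets $a^{-1}W_j$ contains one of its two endpoints. The intervals of uncrowded indices are disjoint, so
$$|N_j|\le\sqrt s+2\le3\sqrt s .$$

Let $V$ be the span of $\hat z$ and the columns in $N_j$, with orthogonal projection $P_V$. Then $\dim V^\perp\ge m/2$. Condition on $(A_{N_j},A_j)$. The columns in $T\setminus N_j$ remain independent $N(0,I_m/m)$ vectors. So for every orthogonal map $O$ fixing $V$ pointwise, $OA_T$ has the same conditional law as $A_T$.

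Since $Oz=z$, replacing $A_T$ by $OA_T$ replaces $y$ by $Oy$. All scores of the restricted run are unchanged. It makes the same selections, and $q_t$ is replaced by $Oq_t$. Hence $(I-P_V)q_t$ has a rotation invariant conditional law on $V^\perp$. The spherical tail bound gives
$$|A_j^*(I-P_V)q_t|\le\mu\|A_j\|_2\|q_t\|_2 \tag{5.2}$$
with probability at least $1-2e^{-m\mu^2/4}$. Take a union bound over $j\notin T$ and $t<s$.

**Step 4: the component in $V$.** Assume all the preceding events, and write
$$P_VA_j=\sum_{k\in N_j}c_kA_k+c_*\hat z .$$
By (5.1), the Gram matrix of these at most $4\sqrt s$ vectors differs from the identity by at most $1/10$ in the $\ell_\infty\to\ell_\infty$ norm. Their inner products with $A_j$ have modulus at most $\mu$. All the coefficients therefore have modulus at most $2\mu$.

For $k\in N_j$ we have $|A_k^*q_t|\le\theta_t$, however $q_t$ depends on these columns. Using (5.2) and (2.3),
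$$|A_j^*q_t|\le6\mu\sqrt s\,\theta_t+2\mu\|q_t\|_2+2\mu\|q_t\|_2\le18\mu\sqrt s\,\theta_t\le\theta_t/2 .$$
This is (2.2), and (a) follows from Lemma 5.3.

**Proof of (b).** For $k\ne k'$, the sets $W_k$ and $W_{k'}$ meet exactly when
$$a^{-1}(k-k')\in\{\pm1,\dots,\pm(m-1)\}.$$
If $n$ is prime, the left side is uniform on the nonzero residues. If $n$ is a power of two and $2^d$ exactly divides $k-k'$, it is uniform on the $n/2^{d+1}$ odd multiples of $2^d$. At most $2m/2^d$ of these lie in the displayed set. In both cases the probability is at most $4m/n$.

The expected number of crowded indices is thus at most $4ms^2/n$. By Markov's inequality, their number exceeds $\sqrt s$ with probability at most $4ms^{3/2}/n$. Now condition on $a$ and use (a). ∎

### 5.3. Proof of Theorem 4.2

Call row $i$ *new* if $\omega_i-T$ is disjoint from $\omega_{i'}-T$ for all $i'<i$. Given the earlier positions, a row fails to be new with probability at most $ms^2/n\le1/C$. So with probability at least $1-e^{-cm}$, at least $m/2$ rows are new. Given the positions, these rows of $A_T$ have independent entries. Lemma 5.2 then gives (2.1) with probability at least $1-2e^{-cm}$.

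For $j\notin T$ let
$$R_j=\{i:\ \omega_i-j=\omega_{i'}-k\text{ for some }i'\ne i,\ k\in T\cup\{j\}\}.$$
Expose the positions in order. The number of $i$ with such a partner $i'<i$ is stochastically dominated by a binomial variable with parameters $m$ and $2ms/n$. Exposing them in reverse order gives the same bound for partners $i'>i$. The binomial mean is at most $2m/(Cs)$. For $C$ large, Chernoff's inequality gives
$$|R_j|\le m/(36s)\qquad\text{for all }j\notin T$$
with probability at least $1-2ne^{-cm/s}$.

By (2.3), each entry of $q_t$ has modulus at most $\|v_t\|_1/\sqrt m\le9s\theta_t/\sqrt m$. The rows in $R_j$ therefore contribute at most $\theta_t/4$ to $|A_j^*q_t|$.

Condition on the positions and on $A_T$, which fixes $q_t$. The entries of $A_j$ outside $R_j$ are distinct entries of $g/\sqrt m$ that do not occur in $A_T$. By Hoeffding's inequality and (2.3), their contribution exceeds $\theta_t/4$ in modulus with probability at most $2e^{-m/(288s)}$. A union bound over $j$ and $t$ gives (2.2), and Lemma 5.3 applies. ∎

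## 6. Proofs for main results related to Gabor matrices

### 6.1. Lemmas

Put $B_l=A_{(0,l)}$ and $D_l=A_{(1,l)}$, and define
$$w(t)=g(t)\overline{g(t-1)},\qquad \gamma_l=\frac1m\sum_tw(t)e(lt/m),\qquad \zeta_l=\sqrt m\,\gamma_l .$$
Then $D_h^*B_l=\gamma_{l-h}$. All limits are as $m\to\infty$. They hold along every admissible sequence of the other parameters, and hence uniformly in those parameters. A standard complex Gaussian variable has $\mathbb E|\zeta|^2=1$.

**Lemma 6.1.** For either window and $m\ge3$, the following hold.

(a) $\mathbb E\big|\sum_lc_l\gamma_l\big|^2=\sum_l|c_l|^2/m$ for fixed coefficients $c_l$.

(b) With probability tending to one, $\max_l|\zeta_l|\le C\sqrt{\log m}$.

(c) Let $l\ne l'$, with $1\le l,l'<m/2$ in the Bernoulli case. Then $(\zeta_l,\zeta_{l'})$ converges in law to a pair of independent standard complex Gaussian variables. The same is true after multiplying the two variables by deterministic phases.

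**Proof.** The variables $w(t)$ are orthonormal, which gives (a). The variables $w(1),\dots,w(m-1)$ are independent, with the same law as $g(0)$. The remaining term changes $\zeta_l$ by at most $m^{-1/2}$. Hoeffding's inequality gives (b).

Part (c) is Lindeberg's central limit theorem. The limiting covariances follow from the orthogonality of the characters. We also use $\mathbb Ew(t)^2=0$ in the Steinhaus case, and $2l,2l',l+l'\not\equiv0\pmod m$ in the Bernoulli case. Deterministic phases leave these covariances unchanged. ∎

Fix a sequence $\delta_m\to0$. Call $U\subset K$ an *upper set* if
$$\operatorname{Re}\zeta_l\ge\operatorname{Re}\zeta_{l'}-\delta_m\qquad(l\in U,\ l'\in K\setminus U).$$

**Lemma 6.2.** Let the window be Steinhaus, and fix $K\subset\mathbb Z_m$ with $|K|=\lceil8\sqrt m\rceil$. With probability tending to one, $\max_h\sum_{l\in K}|\gamma_{l-h}|\le9$, and all upper sets $U$ satisfy
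$$\max_{h\ne0}\Big|\sum_{l\in U}\gamma_{l-h}\Big|=o(1), \tag{6.1}$$
$$\sum_{l\in U}\gamma_l=\frac4{\sqrt\pi}+o(1)\qquad\text{if }|U|=\lceil|K|/2\rceil . \tag{6.2}$$
The errors are uniform in $U$.

**Proof.** For $h\ne0$, let $\nu_h$ be the empirical law of the pairs $(\zeta_l,\zeta_{l-h})$, $l\in K$. Let $\nu$ be the law of a pair $(\zeta,\zeta')$ of independent standard complex Gaussian variables. Fix a Lipschitz function $\varphi:\mathbb C^2\to\mathbb R$. By Lemma 6.1(c) and $\mathbb E|\zeta_l|^2=1$, we have $\mathbb E\int\varphi\,d\nu_h\to\int\varphi\,d\nu$, uniformly in $h$.

Write $g(t)=e(\Phi(X_t))$, where $X$ is a standard Gaussian vector and $\Phi$ is the normal distribution function. The map $X\mapsto w$ is $C$-Lipschitz, and $w\mapsto(\zeta_l)_l$ is unitary. Hence $\int\varphi\,d\nu_h$ is a $C_\varphi|K|^{-1/2}$-Lipschitz function of $X$. Gaussian concentration [8] states that an $L$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$. A union bound over $h$ gives
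$$\max_{h\ne0}\Big|\int\varphi\,d\nu_h-\int\varphi\,d\nu\Big|\to0\quad\text{in probability}.$$

Apply this to a countable convergence-determining family of Lipschitz functions, and to the moduli of the two coordinates. Every subsequence has a further subsequence on which all these limits hold almost surely. Fix such a realization. For every choice of $h=h_m\ne0$, the measures $\nu_h$ converge weakly to $\nu$, and their coordinates are uniformly integrable. The first assertion follows because $\mathbb E|\zeta|<1$.

Now take any sequence of upper sets. Each is given by a threshold $\tau_m$ on $\operatorname{Re}\zeta_l$, apart from indices within $\delta_m$ of the threshold. Pass to a subsequence with $\tau_m\to\tau\in[-\infty,\infty]$. Since $\operatorname{Re}\zeta$ has no atoms,
$$\frac1{|K|}\sum_{l\in U}\zeta_{l-h}\to\mathbb E\big[\zeta'\,1_{\{\operatorname{Re}\zeta>\tau\}}\big]=0 .$$
If $|U|=\lceil|K|/2\rceil$, then $\tau=0$, and
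$$\frac1{|K|}\sum_{l\in U}\zeta_l\to\mathbb E\big[\zeta\,1_{\{\operatorname{Re}\zeta>0\}}\big]=\frac1{2\sqrt\pi}.$$
The choices of $h$ and $U$ were arbitrary, and $|K|/\sqrt m\to8$. The subsequence criterion for convergence in probability gives (6.1) and (6.2). ∎

### 6.2. Proof of Theorem 4.4

Let $D=D_0$ and $F=A_{(-1,0)}$. The column $D$ belongs to the support and $F$ does not. Since $g$ is real, a shift of the summation variable gives
$$D^*B_l=\gamma_l,\qquad F^*B_l=e(-l/m)\gamma_l . \tag{6.3}$$
Thus $D$ and $F$ have nearly the same correlations with $B_1,\dots,B_{s-1}$. Write $x_l$ and $x_D$ for the coefficients of $B_l$ and $D$, and put $\xi_l=x_l\gamma_l$.

**Step 1: a likely event.** We have $s/m\to0$, and $\mathbb E|F^*D|^2=1/m$ for $m>4$. By Lemma 6.1 and Markov's inequality, with probability tending to one $\max_l|\xi_l|\le C\sqrt{(\log m)/m}$, and the quantities
$$\sum_{l=1}^{s-1}|\gamma_l|^2,\qquad \sum_{l=1}^{s-1}\xi_l,\qquad \sum_{l=1}^{s-1}e(-l/m)\xi_l,\qquad F^*D \tag{6.4}$$
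are all $o(1)$.

Divide $\{\zeta:|\zeta|\ge1\}$ into eight sectors of angle $\pi/4$. Each has Gaussian measure $1/(8e)>1/25$. By Lemma 6.1(c) and Chebyshev's inequality, with probability tending to one each sector contains $\sqrt m\,\xi_l$ for at least $s/25\ge12\sqrt m$ indices $l$.

Fix a realization with these properties. Suppose, for a contradiction, that the first $N=\lfloor11\sqrt m\rfloor$ selections lie in $T$. At each time $t\le N$ every sector still contains an unselected index. So for each $u$ with $|u|=1$, some unselected $l$ satisfies
$$\operatorname{Re}(u\bar\xi_l)\ge1/\sqrt{2m}. \tag{6.5}$$

**Step 2: the residual.** At time $t\le N$, let $P$ and $U$ be the sets of selected and unselected indices in $\{1,\dots,s-1\}$. Put
$$S=\sum_{l\in U}\xi_l,\qquad \tilde D=D-\sum_{l\in P}\bar\gamma_lB_l,\qquad d=\|\tilde D\|_2^2=1-\sum_{l\in P}|\gamma_l|^2=1-o(1).$$
The $B_l$ are orthonormal, so
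$$r_t=\sum_{l\in U}x_lB_l+\alpha\tilde D,\qquad 
\alpha=\begin{cases}x_D&\text{before $D$ is selected},\\ -S/d&\text{afterwards}.\end{cases}$$
For $l\in U$ the score of $B_l$ is $|1+\alpha\bar\xi_l|$. The score of $D$ is $|S+\alpha d|$.

By (6.4), $F^*\tilde D=o(1)$. Moreover,
$$\sum_{l\in P}|1-e(-l/m)|\,|\xi_l|\le11\sqrt m\cdot\frac{2\pi}{\log m}\cdot C\sqrt{\frac{\log m}m}=o(1).$$
Together with (6.3) and (6.4), this shows that $F^*r_t=S+o(1)$ whenever $|\alpha|\le3$.

**Step 3: $|S|\le2$ up to time $N-2$.** Initially $S=o(1)$. Suppose that $|S|$ first exceeds $2$ at a time $t\le N-2$. Then $|S|=2+o(1)$, and $|\alpha|\le3$ in both cases of its definition. Every unselected $B_l$ has score $1+o(1)$, while $F$ has score $2+o(1)$.

The only possible correct selection is therefore $D$, if it is still available. Selecting $D$ leaves $S$ unchanged, so the following selection lies outside $T$. This contradicts $t+2\le N$.

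**Step 4: $|S|$ must grow.** Suppose that $B_l$ is selected from a state $t\le N-2$ with $\alpha\ne0$. Put $u=\alpha/|\alpha|$. The index $l$ maximizes
$$2\operatorname{Re}(u\bar\xi_l)+|\alpha||\xi_l|^2$$
over $U$. The second term is $O((\log m)/m)$. By (6.5), for large $m$,
$$\operatorname{Re}(\bar u\xi_l)\ge\frac1{2\sqrt m}. \tag{6.6}$$
The selection replaces $S$ by $S-\xi_l$.

Before $D$ is selected we have $u=x_D$. Each selection lowers $\operatorname{Re}(\bar x_DS)$ by at least $1/(2\sqrt m)$. By Step 3, $D$ is selected after at most $5\sqrt m$ such selections. At that moment (6.5) shows that some $B_l$ has score greater than one. Hence $|S+x_Dd|>1$, and $S\ne0$ because $d\le1$.

From then on $u=-S/|S|$, and (6.6) gives
$$|S-\xi_l|\ge|S|+\frac1{2\sqrt m}.$$
So $|S|>2$ by time $9\sqrt m+2\le N-2$. This contradicts Step 3. ∎

### 6.3. Proof of Theorem 4.6

Put $Z=\sum_{h\in H}\gamma_h$. By Lemma 6.1(a), $\mathbb E|Z|^2\le(\log m)^{-2}$. We may therefore assume that $|Z|\le(\log m)^{-3/4}$ and that the event in Lemma 6.1(b) holds.

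Since $H$ is a subgroup, every $l\in K$ satisfies
$$B_l^*y=1+\frac12\sum_{h\in H\setminus\{0\}}\bar\gamma_{l-h}=1+\eta_l,\qquad \eta_l=\frac{\bar Z-\bar\gamma_l}2=o(1).$$
Expanding the square gives, uniformly in $l$,
$$|B_l^*y|^2=|1+Z/2|^2-\frac{\operatorname{Re}\zeta_l+O((\log m)^{-1/4})}{\sqrt m}.$$

Suppose that the columns selected so far are $B_l$, $l\in P\subset K$, and put $U=K\setminus P$. By orthonormality, the scores of the $B_l$ with $l\in U$ still have their initial values $1+o(1)$. The selected columns were therefore taken in decreasing order of initial score. So $U$ is an upper set with $\delta_m=C(\log m)^{-1/4}$. We assume the conclusions of Lemma 6.2 for this $\delta_m$.

The residual is $r=y-\sum_{l\in P}(1+\eta_l)B_l$. For $h\in H$,
$$D_h^*r=\tfrac12\,1_{\{h\ne0\}}+\sum_{l\in U}\gamma_{l-h}-\sum_{l\in P}\eta_l\gamma_{l-h}.$$
The last sum is $o(1)$ uniformly in $h$, by Lemma 6.2. By (6.1), every support column $D_h$ has score $1/2+o(1)$.

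Hence, unless OMP has already left the support, its first $\lfloor|K|/2\rfloor$ selections are columns $B_l$. At that time (6.2) gives
$$|D_0^*r|=4/\sqrt\pi+o(1)>2 .$$
The column $D_0$ is not in the support, and all scores in the support are at most $1+o(1)$. The next selection is wrong. ∎

### 6.4. Proof of Theorem 4.7

We follow the covering argument of [9, Lemma 6.3]. Write $A_j=\pi_jg/\sqrt m$, where the time-frequency shifts $\pi_j$ are unitary and $\operatorname{tr}(\pi_j^*\pi_k)=m\delta_{jk}$.

Fix any $j$ and a unit vector $v$ supported on $T\setminus\{j\}$. Then $mA_j^*Av=g^*Mg$, where $M=\sum_kv_k\pi_j^*\pi_k$ satisfies
$$\operatorname{tr}M=0,\qquad \|M\|_F^2=m,\qquad \|M\|\le\sqrt s .$$
Lemma 5.1 gives
$$\mathbb P\Big(|A_j^*Av|>\frac1{8\sqrt s}\Big)\le4e^{-cm/s}. \tag{6.7}$$
In the Steinhaus case, write $g$ as the entrywise product of independent Bernoulli and Steinhaus vectors, and condition on the latter. This conjugates $M$ by a diagonal unitary matrix, which preserves its trace and both norms.

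The unit sphere of $\mathbb C^{T\setminus\{j\}}$ has a $1/2$-net with at most $5^{2s}$ points. Outside an event of probability $4m^25^{2s}e^{-cm/s}\le\beta$, we therefore have $\|A_{T\setminus\{j\}}^*A_j\|_2\le1/(4\sqrt s)$ for every $j$. Consequently
$$\sum_{k\in T\setminus\{j\}}|A_j^*A_k|\le1/4\qquad\text{for every }j .$$
This implies (2.1). For any $q=A_Tv$ it also gives $\|A_T^*q\|_\infty\ge\frac34\|v\|_\infty$, and $|A_j^*q|\le\frac14\|v\|_\infty$ for $j\notin T$. So (2.2) holds for all data, and Lemma 2.1 completes the proof. ∎

## References

[1] T. Cai, L. Wang, Orthogonal matching pursuit for sparse signal recovery with noise, IEEE Trans. Inform. Theory 57 (2011).

[2] A. Fletcher, S. Rangan, Orthogonal matching pursuit: a Brownian motion analysis, IEEE Trans. Signal Process. 60 (2012).

[3] D. Freedman, A note on screening regression equations, Amer. Statist. 37 (1983).

[4] J. Haupt, W. Bajwa, G. Raz, R. Nowak, Toeplitz compressed sensing matrices with applications to sparse channel estimation, IEEE Trans. Inform. Theory 56 (2010).

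[5] A. Joseph, Variable selection in high-dimension with random designs and orthogonal matching pursuit, J. Mach. Learn. Res. 14 (2013).

[6] F. Krahmer, S. Mendelson, H. Rauhut, Suprema of chaos processes and the restricted isometry property, Comm. Pure Appl. Math. 67 (2014).

[7] S. Kunis, H. Rauhut, Random sampling of sparse trigonometric polynomials II: orthogonal matching pursuit versus basis pursuit, Found. Comput. Math. 8 (2008).

[8] M. Ledoux, The Concentration of Measure Phenomenon, Amer. Math. Soc., 2001.

[9] J. Lin, S. Li, Nonuniform support recovery from noisy random measurements by Orthogonal Matching Pursuit, J. Approx. Theory 165 (2013).

[10] G. Pfander, H. Rauhut, Sparsity in time-frequency representations, J. Fourier Anal. Appl. 16 (2010).

[11] H. Rauhut, On the impossibility of uniform sparse reconstruction using greedy methods, Sampl. Theory Signal Image Process. 7 (2008).

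[12] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, Electron. Commun. Probab. 18 (2013).

[13] K. Schnass, Average performance of Orthogonal Matching Pursuit (OMP) for sparse approximation, IEEE Signal Process. Lett. 25 (2018).

[14] J. Tropp, Greed is good: algorithmic results for sparse approximation, IEEE Trans. Inform. Theory 50 (2004).

[15] J. Tropp, A. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, IEEE Trans. Inform. Theory 53 (2007).

[16] J. Tropp, M. Wakin, M. Duarte, D. Baron, R. Baraniuk, Random filters for compressive sampling and reconstruction, Proc. IEEE ICASSP, 2006.

[17] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications, Cambridge Univ. Press, 2012.

[18] J. Wang, B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need?, IEEE Trans. Signal Process. 64 (2016).

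[19] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011).
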